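# On the Degrees of Freedom of Generic Sparse Arrays: Asymptotically Sharp Thresholds in Every Dimension and Every Even Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many independent sources an array can identify when its sensors are arbitrarily far apart and no failure set is allowed. Consider $L$ sensors in $\mathbb R^d$ and exact cumulants of order $2q$, with $d$ and $q$ fixed. These provide $n\sim L^{2q}/(q!)^2$ lags, of which $t$ may be corrupted arbitrarily. We prove that almost every placement, at every dilation, identifies every configuration of up to $(n-2t)/(2d+2)-o(n)$ sources. For almost every placement, this is sharp up to $o(n)$ once the dilation is large. If a null set of source configurations is excluded and $t=0$, the threshold asymptotically doubles.

The main step is a bound on zeros. For almost every placement, an exponential sum with $K$ terms vanishes at no more than $(d+1)K+o(L^h)$ of the signed sums of $h$ distinct sensor positions. The results concern uniqueness only. They give no efficient decoder and do not cover arrays confined to the half-wavelength grid.

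## I. Introduction

In 1968, Moffet studied linear arrays whose pairwise differences cover a long interval with few repetitions [1]. The covariance of uncorrelated sources depends only on these differences, so $L$ sensors can supply on the order of $L^2$ measurements. Cumulants of order $2q$ supply on the order of $L^{2q}$. The number of sources that these measurements determine is called the degrees of freedom (DoF) of the array. Two lines of work address it.

**Co-arrays with Consecutive Lags:** Nested arrays [2], co-prime arrays [3] and their higher-order versions [4] contain a long run of consecutive lags, which gives uniqueness by a Vandermonde argument. The nested array identifies $L^2/4+O(L)$ sources from its covariance, but has sensors half a wavelength apart. Xiao, Zhou and Xiao [5] obtain spacings polynomial in $L$ by using higher-order statistics. Their fourth-order array has spacing $\Theta(L^2)$ and about $5L^4/256$ consecutive lags.

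**Identifiability of General Arrays:** For fewer sources than sensors, Wax and Ziskind [6] distinguished uniqueness for every signal from uniqueness for almost every signal. Rank conditions for sparse geometries appear in [7], [8]. For more sources than sensors, noninteger arrays are studied in [9], and [10] gives a rank condition for nonsingular Fisher information, which is a local criterion. Xiao, Zhang and Xiao [11] characterize when distinct directions have distinct steering vectors. They also show that co-prime sampling has a negligible failure set.

The paper [11] asks how sparse sensing can be and how much is gained by allowing failure. For arrays, these become two concrete questions.

1. How many sources can be identified *without exception* when the spacing is arbitrarily large?
2. How much does this number grow if a null set of configurations is excluded?

Parameter counting suggests an answer. A source has $d+1$ real parameters and an ambiguity involves two configurations, so $n$ real measurements should determine about $n/(2d+2)$ sources. If the lags could be chosen independently, a dimension argument would prove sufficiency. In a co-array, however, all $n$ lags depend on only $dL$ numbers and satisfy many additive relations.

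We show that these relations affect only lower-order terms. **For almost every sufficiently dilated array, the DoF is asymptotically $n/(2d+2)$, and allowing a null failure set asymptotically doubles it.** For linear arrays, the leading term is $L^2/4$ at order two, which matches the nested array, and $L^4/16$ at order four. To our knowledge, this threshold had not been determined in any dimension or order. The structured arrays above retain the advantages of explicit positions and efficient decoders.

**Organization and Contributions:** Section II states the threshold, including its tradeoff with corrupted lags, and reduces sufficiency to a bound on zeros of exponential sums. Section III proves necessity. Section IV proves the bound on zeros, with three lemmas deferred to the appendices. Section V treats reconstruction with a failure set, and Section VI concludes.

## II. Necessary and Sufficient Conditions

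Implied constants depend only on the dimension and the order. We write $\mathrm j=\sqrt{-1}$ and $\langle x,y\rangle=\sum_kx_ky_k$. Bars $|\cdot|$ denote cardinality for sets of lags or indices, and volume for regions.

### A. Direction Estimation from Cumulants

Let $p=(p_1,\dots,p_L)\in(\mathbb R^d)^L$ be the sensor positions, in units of the wavelength divided by $2\pi$. Sensor $l$ receives $\sum_i e^{\mathrm j\langle u_i,p_l\rangle}s_i$ plus noise, where $u_i$ lies in the closed unit ball. For $d=1$, $u_i$ is the sine of the direction of arrival. For $d=2$, it is the pair of direction cosines. The sources $s_i$ and the sensor noises are mutually independent. For $q=1$, it suffices that they are uncorrelated.

Take the joint cumulant of sensors $a_1,\dots,a_q$ and the conjugates of sensors $b_1,\dots,b_q$. Its *lag* is $\lambda=\sum_k(e_{a_k}-e_{b_k})\in\mathbb Z^L$. With $\lambda(p)=\sum_l\lambda_lp_l$, the sources contribute

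$$R(\lambda)=\sum_{i=1}^Nc_i\,e^{\mathrm j\langle u_i,\lambda(p)\rangle},\tag{1}$$

where the real number $c_i$ is the corresponding cumulant of $s_i$. Noise contributes only at $\lambda=0$.

A *configuration* is a finite set of pairs $(u_i,c_i)$ with distinct $u_i$ and nonzero $c_i$. Let $\Lambda_q$ be the set of all lags, and put

$$n=|\Lambda_q|=L^{2q}/(q!)^2+O(L^{2q-1}).$$

A lag is *full* if it has $2q$ nonzero entries. All but $O(L^{2q-1})$ lags are full.

**Definition 1 (Robust Co-array Problem).** Let $N(p,t)$ be the largest $N$ such that any two different configurations of at most $N$ sources give functions $R$ that differ at more than $2t$ lags.

Thus $N(p,t)$ sources can be identified even if $t$ unknown lags are replaced by arbitrary values.

**Theorem 1.** *Fix $d,q\ge1$. There is a constant $C$ such that, for every $L\ge2$, almost every $p\in(\mathbb R^d)^L$ satisfies the following for all integers $0\le t<n/2$.*

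*(a) For every dilation $s>0$,*
$$N(sp,t)\ \ge\ \frac{n-2t}{2(d+1)}-CL^{2q-\frac1{16(d+1)}}.$$
*This guarantee uses only the full lags.*

*(b) There is $s_0(p)$ such that, for every $s\ge s_0(p)$,*
$$N(sp,t)\ \le\ \frac{n-2t}{2(d+1)}+CL^{2q-1}.$$
*This remains true if all $c_i$ are required to be positive.*

The dilation in (b) cannot be omitted. For $d=1$, distinct values $\lambda(p)$ and small $s$, the exponentials in (1) span a Chebyshev system on $[-1,1]$, so $N(sp,0)\ge(n-1)/2$.

### B. Zeros of Exponential Sums

Let $\Sigma_h$ be the set of vectors in $\{-1,0,1\}^L$ with exactly $h$ nonzero entries. We also call these vectors lags. An *exponential sum with $K$ terms* is a function
$$F(x)=\sum_{i=1}^Kc_ie^{\langle\theta_i,x\rangle},$$
where $K\ge1$, the $\theta_i\in\mathbb C^d$ are distinct, and the $c_i\in\mathbb C$ are nonzero.

**Theorem 2.** *Fix $d\ge1$ and $h\ge2$. For almost every $p\in(\mathbb R^d)^L$, every exponential sum $F$ with $K$ terms satisfies*
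$$\#\{\lambda\in\Sigma_h:F(\lambda(p))=0\}\ \le\ (d+1)K+O\big(L^{h-\frac1{16(d+1)}}\big).$$

The frequencies are unrestricted, and $F$ may depend on $p$.

*Proof of Theorem 1(a).* Suppose two different configurations of at most $N$ sources differ at no more than $2t$ lags of the array $sp$. Their difference is an exponential sum with $K\le2N$ terms and frequencies of the form $\mathrm jsu$. It vanishes at $\lambda(p)$ for at least $n-2t-O(L^{2q-1})$ full lags. Apply Theorem 2 with $h=2q$. ∎

## III. An Analysis of Ambiguities in Dilated Arrays

For a set $\Lambda=-\Lambda\subset\Lambda_q$, let $\mathcal H_\Lambda$ be the space of functions $f:\Lambda\to\mathbb C$ with $f(-\lambda)=\overline{f(\lambda)}$. Its real dimension is $|\Lambda|$. It contains the co-array steering vectors
$$a(u)=\big(e^{\mathrm j\langle u,\lambda(p)\rangle}\big)_{\lambda\in\Lambda},\qquad u\in\mathbb R^d.$$

The first lemma uses a degeneration of the kind developed for secant varieties by Draisma [12]. Its second derivatives will be needed in Section V.

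**Lemma 1.** *There is $N_0\ge|\Lambda|/(d+1)-O(L^{2q-1})$ such that, for almost every $(p,u_1,\dots,u_{N_0})$, the vectors*
$$a(u_i),\quad\partial_ka(u_i)\quad(i\le N_0,\ k\le d),\qquad\partial_k\partial_la(u_1)\quad(k\le l\le d)$$
*are linearly independent.*

*Proof.* The minors of this system are entire functions of $(p,u)$. It suffices to make one of them nonzero at one complex point.

Choose a generic real $p$ for which the first coordinate of $p_l$ is close to $3^l$. Ordering the full lags by the first coordinate of $\lambda(p)$ then orders them lexicographically. Lags that agree on their $2q-1$ highest nonzero entries form a consecutive run. There are $O(L^{2q-1})$ runs, and the points of each run are a translate of a subset of $\{p_l\}$ or of $\{-p_l\}$.

Split the runs of $\Lambda$ into consecutive blocks, discarding $O(1)$ lags from each run. Give one block size $\binom{d+2}2$ and every other block size $d+1$. If no run is long enough, then $|\Lambda|=O(L^{2q-1})$ and we take $N_0=0$. By genericity, each small block is affinely independent and the large block lies on no quadric.

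Number the blocks from left to right. Assign source $i$ to block $i$, with second derivatives at the source of the large block, and put $\mathrm ju_i=(iM,0,\dots,0)$. Expand the resulting minor by assigning rows to sources. The order-preserving assignment uniquely maximizes the exponent of $e^M$. Its coefficient is a product of nonzero block determinants. Hence the minor is nonzero for large $M$. Relabelling the sources finishes the proof. ∎

For $z\in\mathbb C^L$ with entries of modulus one, call $\lambda\mapsto z^\lambda=\prod_lz_l^{\lambda_l}$ a *character*.

**Lemma 2.** *Every $f\in\mathcal H_{\Lambda_q}$ is a real linear combination of $O(L^{2q-1})$ characters.*

*Proof.* Distinct monomials are linearly independent, so characters span $\mathcal H_\Lambda$ for every symmetric $\Lambda$. After subtracting a combination of $O(L^{2q-1})$ characters, we may therefore assume that $f$ is supported on full lags.

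Let $\kappa$ have $q$ entries equal to $1$, $q-1$ entries equal to $-1$, and support $J$. The sets $\{\pm(\kappa-e_b):b\notin J\}$ cover the full lags, and there are $O(L^{2q-1})$ of them. It suffices to represent a function supported on one such set by $O(1)$ characters.

Fix $z_b$ for $b\notin J$. Average $2\operatorname{Re}(z^{-\kappa})z^\lambda$ as the coordinates in $J$ range over the $(q+2)$-th roots of unity. Since $|\lambda_l|\le q$, the average vanishes unless $\lambda$ agrees with $\pm\kappa$ on $J$. In that case $\lambda=\pm(\kappa-e_b)$ for some $b\notin J$, and the value at $\kappa-e_b$ is $\overline{z_b}$. Every complex vector is a positive multiple of a sum of two vectors with entries of modulus one, so two such averages suffice. ∎

*Proof of Theorem 1(b).* Choose a symmetric $\Lambda\subset\Lambda_q$ with $n-2t$ elements. For almost every $p$, the points $\lambda(p)$ are distinct, so the vectors $a(u)$ span $\mathcal H_\Lambda$. Add at most $|\Lambda|-(d+1)N_0$ points to those of Lemma 1. This gives distinct $u_1,\dots,u_{N_1}$, with
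$$N_1\le|\Lambda|/(d+1)+O(L^{2q-1}),$$
whose steering vectors and first derivatives span $\mathcal H_\Lambda$.

Choose $c_i=\pm1$, with the two signs as balanced as possible. The map $(u,c)\mapsto\sum_ic_ia(u_i)$ is a submersion at this point. Small perturbations of $(u,c)$ therefore cover a neighborhood of its value $f$.

By Lemma 2, $f$ is a real combination of $m=O(L^{2q-1})$ characters. For almost every $p$, the first coordinates of the sensors are rationally independent. Kronecker's theorem then approximates each character by a vector $a(v)$ with $\|v\|$ arbitrarily large. Hence there is an exact identity
$$\sum_{i=1}^{N_1}c_i'a(u_i')=\sum_{k=1}^mb_ka(v_k),$$
where $(u',c')$ is close to $(u,c)$ and no $v_k$ equals any $u_i'$.

Moving the negative terms to the opposite side gives two different positive configurations. Each has at most $\lceil N_1/2\rceil+m$ sources, and they agree on $\Lambda$. For large $s$, dividing all directions by $s$ places them in the unit ball and gives the same ambiguity for $sp$. ∎

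## IV. Counting Zeros on a Generic Co-array

We prove Theorem 2 in three steps. The first replaces the exponential sum by a maximum of affine functions in one more dimension, for which parameter counting is valid on linearly independent lags. The second chooses an auxiliary array whose lags are nearly independent inside every small convex set, apart from pairs $\pm\lambda$. The third shows that these local counts add up with little loss.

We may assume that $L$ is large. Put
$$D=d+1,\qquad\Omega=[-h,h]^D,\qquad v=L^{1/3-h},\qquad v_0=L^{1/12-h}.$$

### A. Reduction to Affine Functions

**Lemma 3.** *Let $\Lambda\subset\mathbb Z^L$ be finite and nonempty. Suppose that, for a non-null set of $p\in(\mathbb R^d)^L$, some exponential sum with $K$ terms vanishes at all $\lambda(p)$ with $\lambda\in\Lambda$. Let $\mathcal O\subset(\mathbb R^D)^L$ be any nonempty open set.*

*Then there are $Q\in\mathcal O$, distinct affine functions $\ell_1,\dots,\ell_K$ on $\mathbb R^D$, and a pair $\pi(\lambda)$ of distinct indices for each $\lambda\in\Lambda$, such that:*

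1. *both functions indexed by $\pi(\lambda)$ attain $\max_i\ell_i$ at $\lambda(Q)$;*
2. *every linearly independent set of lags whose pairs lie in an index set $V$ has at most $D|V|$ elements.*

The proof, in Appendix A, combines Ax's differential argument [13] with a valuation. Related uses of Ax's theorem for exponential sums are due to Zilber [14], and Gallinaro [15] connects this theory with tropical geometry.

### B. Auxiliary Array Selection

**Lemma 4.** *There is a nonempty open set $\mathcal O\subset(0,1)^{DL}$ such that the following hold for every $Q\in\mathcal O$ and every convex $T\subset\Omega$.*

1. *At most $O(L^h(|T|+v_0))$ lags $\lambda\in\Sigma_h$ have $\lambda(Q)\in T$.*
2. *If $|T|\le(4D+4)^Dv$, any set of these lags containing no pair $\pm\lambda$ becomes linearly independent after $O(1)$ lags are deleted.*

Appendix B proves this by choosing $Q$ at random.

### C. From Local Counts to the Global Bound

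The cells on which $\max_i\ell_i$ is affine can be long and thin, so cutting $\Omega$ into cubes may count one cell many times. We instead use neighborhoods adapted to this convex function.

**Lemma 5.** *Let $\Lambda\subset\Sigma_h$, let $Q$ satisfy Lemma 4, and let distinct affine functions $\ell_i$ and pairs $\pi(\lambda)$ satisfy Lemma 3(1). There are a subset $\Lambda'\subset\Lambda$ and sets $B_1,\dots,B_K\subset\Omega$, each of volume $\beta=2^{-D}v$, with the following properties. Write $B_\lambda=B_i\cap B_j$ when $\pi(\lambda)=\{i,j\}$.*

1. *$\sum_{\lambda\in\Lambda'}|B_\lambda|\ge\beta\big(|\Lambda|-O(L^{h-1/(16D)})\big)$.*
2. *For every $z\in\Omega$, the lags $\lambda\in\Lambda'$ with $z\in B_\lambda$ contain no pair $\pm\lambda$. Their points $\lambda(Q)$ lie in one convex subset of $\Omega$ of volume at most $(4D+4)^Dv$.*

The proof is in Appendix C.

*Proof of Theorem 2.* There are countably many pairs $(\Lambda,K)$ with $\Lambda\subset\Sigma_h$. It therefore suffices to bound $|\Lambda|$ when the hypothesis of Lemma 3 holds. Apply that lemma to the open set of Lemma 4, and then apply Lemma 5.

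Fix $z\in\Omega$. By Lemmas 5(2) and 4(2), the lags $\lambda\in\Lambda'$ with $z\in B_\lambda$ are independent after $O(1)$ deletions. Their pairs lie in $\{i:z\in B_i\}$. Lemma 3(2) gives
$$\#\{\lambda\in\Lambda':z\in B_\lambda\}\le D\cdot\#\{i:z\in B_i\}+O(1).$$
Integrate over $\Omega$, divide by $\beta$, and use Lemma 5(1):
$$|\Lambda|\le DK+O(L^{h-1/(16D)})+O(1/v).$$
Since $1/v=L^{h-1/3}$, the theorem follows. ∎

## V. Generalization to Reconstruction with a Failure Set

We now answer the second question. The argument adapts the tangential contact method of Chiantini and Ciliberto [16].

**Theorem 3.** *Fix $d,q\ge1$. There is a constant $C$ such that the following hold for almost every $p$ and every dilation of it.*

*If $N\le n/(d+1)-CL^{2q-1}$, almost every configuration of $N$ sources is determined by its uncorrupted full lags among all configurations of at most $N$ sources. If $N>n/(d+1)$, almost no configuration of $N$ sources is determined, even by all lags.*

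*Proof.* We allow $u_i\in\mathbb R^d$, which covers all dilations at once. If $(d+1)N>n$, the map $(u,c)\mapsto R$ has more variables than values. Its rank is locally constant off a null set, so almost every configuration lies in a fiber of positive dimension.

For the first claim, let $\Lambda$ consist of the full lags and take $N\le N_0$ as in Lemma 1. We may assume that $L$ is large. Then Theorem 2 with $K=2$ shows that no two steering vectors are proportional.

Suppose a non-null set of $(u,c)$ has a different representation $(u',c')$ with $N'\le N$ sources. An analytic set is a countable union of analytic manifolds. By Sard's theorem, we can therefore choose $(u',c')$ analytically in $(u,c)$ on some open set.

Let $T(u)$ be the span of all $a(u_i)$ and $\partial_ka(u_i)$. At a generic point, it is the image of the differential of $(u,c)\mapsto R$ and has dimension $(d+1)N$. The chain rule shows that $N'=N$, that $(u,c)\mapsto(u',c')$ is a local diffeomorphism, and that $T(u')=T(u)$. Shrink the open set to a box on which Lemma 1 holds for both $u$ and $u'$ in every ordering.

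Vary $c$ while keeping $u$ fixed. Each $\partial_ka(u_i')$ stays in the fixed space $T(u)$, so its derivative $\sum_l\dot u_{il}'\partial_l\partial_ka(u_i')$ also lies there. Lemma 1 gives $\dot u_i'=0$. Thus $u'$ depends only on $u$. Differentiating $R$ in $c$ now shows that the $a(u_i)$ and the $a(u_i')$ have the same span $U$.

Some $u_j'$ is not among the $u_i$, since otherwise the two configurations coincide. Write $a(u_j')=\sum_ib_ia(u_i)$. At least two coefficients are nonzero. Differentiate with respect to the two corresponding directions $u_i$. Modulo $U$, this places $2d$ independent vectors $\partial_ka(u_i)$ in the span of the $d$ vectors $\partial_ka(u_j')$, a contradiction. ∎

## VI. Conclusion

For fixed dimension and even order, we determined the leading term of the DoF of almost every sufficiently dilated array, together with its tradeoff against corrupted lags. Without corruption, a null failure set is asymptotically worth a factor of two.

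Several questions remain. The error term in Theorem 1(a) is too large to certify arrays of practical size. The converse covers almost every placement and does not exclude better exceptional designs. Explicit or integer placements, quantitative stability under estimation error, and efficient decoding at the threshold are also left open.

## Appendix A: Proof of Lemma 3

**Step 1: A holomorphic family.** Consider all complex $(p,\theta,c)$, with distinct $\theta_i$ and nonzero $c_i$, that satisfy
$$\sum_ic_ie^{\langle\theta_i,\lambda(p)\rangle}=0\qquad(\lambda\in\Lambda).\tag{2}$$
This analytic set is a countable union of complex manifolds on which the projection to $p$ has constant rank. If every rank were below $dL$, the image would lie in countably many complex submanifolds of positive codimension. It would then meet $\mathbb R^{dL}$ in a null set. Hence (2) has a holomorphic solution $\theta(p),c(p)$ on some ball in $\mathbb C^{dL}$.

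Let $\mathcal K$ be the field of meromorphic functions on this ball. Choose a column $\zeta=(\zeta_1,\dots,\zeta_\rho)^T$ forming a basis of the $\mathbb Q(p)$-span of the coordinates of the $\theta_i$. After clearing denominators, $\theta_i=\Theta_i(p)\zeta$ for distinct matrices $\Theta_i\in\mathbb Q[p]^{d\times\rho}$.

Let $W$ be the $\mathbb Q$-span of the functions $w_{i\lambda}=\langle\theta_i,\lambda(p)\rangle$. Each $w\in W$ has a unique expression $w=\hat w(p)\zeta$ with a row $\hat w\in\mathbb Q[p]^\rho$. In particular, $\hat w_{i\lambda}=\lambda(p)^T\Theta_i(p)$. Choose a basis $w_1,\dots,w_m$ of $W$ whose first $m_0$ elements span $W\cap\mathbb C$.

**Step 2: Ax's argument.** Let $\mathrm d$ denote the formal Kähler differential of $\mathcal K$ over $\mathbb C$. We use the following lemma of Ax [13], in the form given by Rosenlicht [17]:

> If $\gamma_j\in\mathbb C$ are linearly independent over $\mathbb Q$, $z_j\in\mathcal K^*$, $f\in\mathcal K$, and $\sum_j\gamma_j\,\mathrm dz_j/z_j+\mathrm df=0$, then every $z_j$ is constant.

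Put $\omega_k=\mathrm d(e^{w_k})/e^{w_k}-\mathrm dw_k$. This is zero for $k\le m_0$. We claim that the remaining $\omega_k$ are independent over $\mathcal K$.

Each coordinate derivative $\partial$ acts on differentials by $f\,\mathrm dg\mapsto(\partial f)\,\mathrm dg+f\,\mathrm d(\partial g)$, and this action kills every $\omega_k$. A shortest relation, normalized to have one coefficient equal to $1$, must therefore have constant coefficients. Write these as integer combinations of rationally independent numbers $\gamma_j$. The quoted lemma makes the exponential of a nonzero integer combination of $w_{m_0+1},\dots,w_m$ constant. This contradicts the choice of basis.

Now let
$$\mathcal N=\Big\{\xi\in\mathcal K^m:\sum_k\xi_k\,\mathrm d(e^{w_k})/e^{w_k}=0\Big\}.$$
We show that $\xi\mapsto\sum_k\xi_k\hat w_k(p)$ is injective on $\mathcal N$. If $\xi$ is in its kernel, then $\sum\xi_k\omega_k=-\sum\xi_k\,\mathrm dw_k$ is a combination of the differentials of the coordinates of $p$. Each $\omega_k$ pairs to zero with every coordinate derivative, so this combination vanishes. Thus $\xi_k=0$ for $k>m_0$.

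Rationally independent complex constants remain independent over $\mathbb Q(p)$, by comparison of polynomial coefficients. The rows $\hat w_1,\dots,\hat w_{m_0}$ are therefore independent over $\mathbb Q(p)$, and hence over $\mathcal K$. So $\xi=0$.

**Step 3: Specialization.** Choose a product box inside $\mathcal O$, with coordinates $x\in(\mathbb R^d)^L$ and $y\in\mathbb R^L$. Injectivity of $\xi\mapsto\sum_k\xi_k\hat w_k(x)$ on $\mathcal N$ is guaranteed by the nonvanishing of a polynomial in $x$ with coefficients in $\mathcal K$. By Step 2, this polynomial can be chosen nonzero. We can therefore pick a rational $x$ in the box for which injectivity holds and the $\Theta_i(x)$ are distinct.

Put $M=\{w\in W:\hat w(x)=0\}$. By injectivity, the differentials of $e^w$, for $w$ in a basis of $M$, are independent over $\mathcal K$. These exponentials are therefore algebraically independent over $\mathbb C$.

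Choose $e\in\mathbb Q^d$ and $a\in\mathbb Q^\rho$ so that the rational numbers $\alpha_i=e^T\Theta_i(x)a$ are distinct. Choose $y$ in the box with rationally independent coordinates, and put $Q_l=(x_l,y_l)$.

**Step 4: A valuation.** Let $\partial$ be differentiation in the direction $(y_1e,\dots,y_Le)$. By algebraic independence, we can define a monomial valuation by prescribing
$$-\nu(e^w)=\partial\hat w(x)\,a$$
on a basis of $M$. Real valuations extend to arbitrary field extensions, so extend $\nu$ to $\mathcal K$.

The map $w\mapsto-\nu(e^w)-\partial\hat w(x)a$ is $\mathbb Q$-linear on $W$ and vanishes on $M$. It therefore equals $\hat w(x)a'$ for some $a'\in\mathbb R^\rho$. Set
$$b_i=-\nu(c_i),\qquad\psi_i=\partial\Theta_i(x)a+\Theta_i(x)a',\qquad\ell_i(X,Y)=b_i+\langle\psi_i,X\rangle+\alpha_iY.$$
These affine functions are distinct, and $-\nu(c_ie^{w_{i\lambda}})=\ell_i(\lambda(Q))$. In the vanishing sum (2), the smallest valuation occurs at least twice. This defines $\pi(\lambda)$ and proves (1).

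If $\pi(\lambda)=\{i,j\}\subset V$, then
$$(\alpha_j-\alpha_i)\lambda(y)=b_i-b_j+\langle\psi_i-\psi_j,\lambda(x)\rangle.$$
The right sides lie in the rational span of $D|V|$ real numbers. For linearly independent lags, the left sides are rationally independent. This proves (2). ∎

## Appendix B: Proof of Lemma 4

Every convex $T\subset\Omega$ with $|T|\ge v_0$ lies in a closed simplex of volume $O(|T|)$ whose vertices belong to $L^{-2h}\mathbb Z^D$ and have norm $O(1)$. Indeed, a largest inscribed simplex covers $T$ after dilation by $D+2$ about its centroid, and its inradius is at least a constant times $|T|$. Dilate it by $D+3$ and round the vertices. Smaller convex sets can first be enlarged to volume $v_0$. Hence it suffices to consider $L^{O(1)}$ test simplices.

Choose the $Q_l$ independently and uniformly in $(0,1)^D$. For independent lags $\lambda_1,\dots,\lambda_k$ and any measurable $T$,
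$$\Pr\big(\lambda_1(Q),\dots,\lambda_k(Q)\in T\big)\le|T|^k.\tag{3}$$
To see this, condition on all sensors except $k$ that index a nonzero integer minor, and change variables.

Fix a large even constant $k$. For a test simplex of volume $O(v)$, the expected number of independent $k$-tuples in it that use at most $hk-k/2$ sensors is
$$O(L^{hk-k/2}v^k)=O(L^{-k/6}).$$
Thus, with probability tending to one, no such simplex contains such a tuple.

Take a set of lags in one of these simplices, containing no pair $\pm\lambda$. A subspace of dimension below $k$ contains fewer than $3^k$ vectors of $\{-1,0,1\}^L$. If a sensor occurred in $3^k$ of the lags, then $k$ of them would be independent and would use at most $hk-k+1$ sensors. So each sensor occurs fewer than $3^k$ times.

Choose a maximal family of pairs of lags such that supports overlap within each pair and are disjoint between pairs. All lags in this family are independent, so it has fewer than $k/2$ pairs. Delete the $O(1)$ lags that use one of its sensors. The remaining supports are pairwise disjoint, which proves (2).

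For (1), we use the disjointness argument of [18]. By (3), a test simplex of volume $O(v_0)$ contains $m$ lags with disjoint supports with probability at most $(CL^{1/12})^m/m!$. For $m$ a sufficiently large multiple of $L^{1/12}$, this is at most $2^{-m}$. A union bound and the preceding paragraph show that every convex set of volume at most $v_0$ contains $O(L^{1/12})$ lags. Slicing larger convex sets proves (1).

Finally, the test simplices are closed and finite in number. A sufficiently small perturbation of a successful $Q$ brings no new lag into any of them. This gives the open set $\mathcal O$. ∎

## Appendix C: Proof of Lemma 5

Steps 1 and 2 adapt the cap covering and engulfing arguments of convex geometry [19], [20]. Step 4 supplies the estimate that avoids losing a constant factor. Put $r=(v_0/v)^{1/D}=L^{-1/(4D)}$.

**Step 1: Sections.** Let $\varphi=\max_i\ell_i$, and let $\Gamma_i=\{z\in\Omega:\ell_i(z)=\varphi(z)\}$ be its cells. For a small $\eta>0$, put $H(z)=\varphi(z)+\eta\|z\|^2$. The *section* of an affine function $\ell$ is the convex set $\{z\in\Omega:H(z)\le\ell(z)\}$.

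Since $H$ is strictly convex, the level sets of $H-\ell$ are null. We can therefore add a constant to $\ell_i$ to obtain $\tilde\ell_i$ whose section $S_i$ has volume $v$. For small enough $\eta$,
$$|\Gamma_i|<v\quad\Longrightarrow\quad\Gamma_i\subset S_i.\tag{4}$$
Indeed, $\{z\in\Omega:H-\ell_i\le\eta Dh^2\}$ contains $\Gamma_i$, and its volume tends to $|\Gamma_i|$ as $\eta\to0$.

Let $B_i$ be $S_i$ shrunk by a factor of two about its centroid. A convex body $S$ with centroid zero satisfies $-S\subset DS$. It follows that
$$z-\frac{y-z}{2D+1}\in S_i\qquad(z\in B_i,\ y\in S_i).\tag{5}$$

**Step 2: Engulfing.** Put $\delta_i=\max_\Omega(\tilde\ell_i-H)$, and let $S_i^*$ be the section of $\tilde\ell_i+(4D+3)\delta_i$. Shrinking $S_i^*$ by $4D+4$ about the point attaining $\delta_i$ maps it into $S_i$. Hence $|S_i^*|\le(4D+4)^Dv$. We claim that
$$B_i\cap B_k\ne\emptyset,\quad\delta_i\le\delta_k\quad\Longrightarrow\quad S_i\subset S_k^*.\tag{6}$$

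Let $f=\tilde\ell_k-\tilde\ell_i$ and $z\in B_i\cap B_k$. Then $f\le\delta_k$ on $S_i$, and $f(z)\ge-\delta_k$. For $y\in S_i$, (5) gives
$$(2D+2)f(z)-f(y)\le(2D+1)\delta_k.$$
Therefore $f(y)\ge-(4D+3)\delta_k$. Since $H(y)\le\tilde\ell_i(y)$, this proves (6).

**Step 3: Discarded lags.** First discard the lags whose points lie in a cell $\Gamma_i$ of volume at least $v$. Such a point is on the boundary of the cell, because two distinct affine functions attain the maximum there. By John's ellipsoid theorem, this boundary can be covered by $O(r^{1-D})$ convex sets of volume $O(r^D|\Gamma_i|)$. Lemma 4(1) bounds the number of its lags by $O(rL^h|\Gamma_i|)$. The cells have disjoint interiors, so $O(rL^h)$ lags are discarded.

Next discard $\lambda$ if both $x=\lambda(Q)$ and $-x$ lie in some $S_k^*$. To count these lags, subtract a supporting affine function at the origin, so that $H\ge0=H(0)$. Put $G(z)=H(z)+H(-z)$, and write $S_k^*$ as the section of $b+\langle g,\cdot\rangle$. Then $G(x)\le2b$.

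The set $Z=\{z\in\Omega:G(z)\le b\}$ is symmetric, and its part with $\langle g,z\rangle\ge0$ lies in $S_k^*$. Thus $|Z|=O(v)$. By convexity, $\{z\in\Omega:G(z)\le2b\}\subset2Z$. Hence $x$ lies in a sublevel set of $G$ of volume $O(v)$. These sublevel sets are convex and nested, so only $O(L^hv)=O(L^{1/3})$ lags are discarded.

Let $\Lambda'$ be the remaining lags. Given $z$ in some $B_i$, choose $k$ with $z\in B_k$ and $\delta_k$ largest. By (4) and (6), every $\lambda\in\Lambda'$ with $z\in B_\lambda$ has its point in $S_k^*$. This proves (2).

**Step 4: Adjacent functions order most pairs alike.** Go through the indices in decreasing order of $\delta_i$, selecting $B_i$ whenever it is disjoint from those already selected. This selects $O(1/v)$ indices. By (6) and John's theorem, there are $O(1/v)$ ellipsoids $E$, each of volume $\Theta(v)$, such that every $S_i$ lies in the concentric half of one of them.

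Assign each $\lambda\in\Lambda'$, with $\pi(\lambda)=\{i,j\}$ and $i<j$, to such an ellipsoid for $S_i$. By (4), its point lies in $E$. Let $\chi_\lambda$ be the probability that $H-\ell_i$ and $H-\ell_j$ order two independent uniform points of $E$ differently. We prove
$$\sum_{\lambda\text{ assigned to }E}\chi_\lambda=O(L^hv\sqrt r).\tag{7}$$

Use affine coordinates in which $E$ is the unit ball. Let $g(x)$ be the gradient of the first $\ell_i$ that is maximal at $x$, and put $\tau=\sqrt r$. The set
$$A(x,z)=\{z'\in E:H(z')-H(z)<\langle g(x),z'-z\rangle\}$$
is convex. For uniform $z,z'\in E$, write $w=z'-z$ and define
$$P(x)=\Pr\big(z'\in A(x-\tau w,z)\big).$$

If $\ell_i$ is maximal at $x$, convexity gives
$$\langle g(x-\tau w),w\rangle\le\langle\nabla\ell_i,w\rangle\le\langle g(x+\tau w),w\rangle.$$
So on the event defining $P(x)$, every such $H-\ell_i$ is smaller at $z'$ than at $z$. Exchanging $z$ and $z'$ gives a disjoint event on which every such function is larger at $z'$. Therefore
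$$\chi_\lambda\le1-2P(\lambda(Q)).\tag{8}$$

The nonnegative quantity $1-2P(x)$ is the probability that
$$\langle g(x-\tau w),w\rangle\le H(z')-H(z)\le\langle g(x+\tau w),w\rangle.$$
For almost every pair, the middle term differs from every $\langle\nabla\ell_i,w\rangle$. Along a line in direction $w$, the function $\langle g(\cdot),w\rangle$ is monotone. The displayed condition thus confines $x$ to an interval of length at most $2\tau\|w\|$ on that line. By Fubini's theorem,
$$\int_{2E}(1-2P(x))\,dx=O(\tau).\tag{9}$$

To pass from this integral to the lags, we compare nearby points. Let $\varepsilon(x')$ be the probability that $z'$ lies in $A(x'-\tau w,z)$ within distance $r/\tau$ of its boundary. Substitute $x''=x'-\tau w$, and integrate first over $z'$ with $x''$ and $z$ fixed. This boundary layer of a convex subset of the unit ball has volume $O(r/\tau)$. Hence
$$\int_{2E}\varepsilon(x')\,dx'=O(r/\tau).\tag{10}$$

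Suppose $\|x-x'\|\le r$, and put $\xi=(x-x')/\tau$. Then $x-\tau(w+\xi)=x'-\tau w$. Apart from the event defining $\varepsilon(x')$, the translation $z'\mapsto z'+\xi$ therefore maps the event for $P(x')$ into the event for $P(x)$. So $P(x)\ge P(x')-\varepsilon(x')$.

By (8), $\chi_\lambda$ is at most the average of $1-2P+2\varepsilon$ over the ball of radius $r$ about $\lambda(Q)$. By Lemma 4(1), each point lies in $O(L^hvr^D)$ of these balls. Summing and using (9) and (10) proves (7).

Summing (7) over the ellipsoids and applying the Cauchy–Schwarz inequality gives
$$\sum_{\lambda\in\Lambda'}\sqrt{\chi_\lambda}=O(L^hr^{1/4}).\tag{11}$$

**Step 5: Adjacent sections nearly coincide.** For $\lambda$, $i$, $j$ and $E$ as in Step 4, we show that
$$|B_i\setminus B_j|=O(v\sqrt{\chi_\lambda}).\tag{12}$$
Volumes are measured in the original coordinates, and distances in those where $E$ is the unit ball.

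Choose a section $S'$ of $\ell_j$ plus a constant such that $|S'\cap E|=v$. Put
$$\Delta=|S_i\setminus S'|=|(S'\cap E)\setminus S_i|.$$
A point of the first difference and a point of the second are ordered oppositely by $H-\ell_i$ and $H-\ell_j$. Hence $\Delta=O(v\sqrt{\chi_\lambda})$. If $\Delta\ge5^{-D}v$, this already gives (12).

Suppose $\Delta<5^{-D}v$. If $S'$ contained a boundary point of $E$, shrinking $S'\cap E$ by a factor of five about that point would give a subset of volume $5^{-D}v$ outside $\frac12E$. Since $S_i\subset\frac12E$, this is impossible. Thus $S'\subset E$, and so $S'=S_j$.

The two sections now have symmetric difference of volume $2\Delta$, and their centroids are at distance $O(\Delta/v)$. Translating a convex subset of $E$ by this distance changes it on a set of volume $O(\Delta)$. This proves (12).

Finally, (11), (12) and the count of discarded lags give
$$\sum_{\lambda\in\Lambda'}|B_\lambda|\ge\beta\big(|\Lambda|-O(L^hr^{1/4})\big).$$
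Since $r^{1/4}=L^{-1/(16D)}$, this proves (1). ∎
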